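# Average Treatment Effects Under Covariate Adaptive Randomization When the Strata Are Not Recorded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate adaptive randomization, the efficiency bound for the average treatment effect (ATE) depends on the stratum-specific target proportions but not on the mechanism that reaches them (Rafi, 2023). We ask what happens when the stratum labels are missing from the data. If the targets differ, the stratum is then an unobserved confounder, and under independent assignment the ATE is not identified. We show that the dependence created by balancing can restore identification, and that the mechanism now determines the rate of estimation. The minimax mean squared error has order $1/n$ under permuted blocks of any fixed length. With blocks of length $\ell\le n$, it has order $\ell/n$ if the stratum shares are distinct or the targets take two values. With one block per stratum, no consistent estimator exists. Under an urn design, the order is $1/\log n$ if the targets take two values, and no consistent estimator exists if they take three or more. Outcomes are restricted only by a second moment bound.

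## 1 Introduction

In a covariate adaptive randomization (CAR) experiment, each stratum has a target proportion of treated units, and an assignment mechanism steers the realized proportion toward it. Independent coin flips, permuted blocks and urn designs can all serve the same targets. Rafi (2023) shows that they carry the same first-order information about the ATE: the efficiency bound is that of Hahn (1998), with the targets as propensity scores. The reason is that the mechanism enters the likelihood as a known factor, which cancels from likelihood ratios.

This cancellation needs the stratum labels. Experiments are often stratified by clinic, school or village, and such variables may be deleted before data are shared. The likelihood is then a sum over the missing labels, and the mechanism stays inside the sum. If targets vary across strata, the deleted variable also affects both treatment and outcomes. We consider an analyst who sees only outcomes and assignments, in order of enrollment, and we ask two questions. Can this analyst estimate the ATE? If so, how does the best accuracy depend on the mechanism?

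The table gives our answers. With the labels, all of these mechanisms have risk of order $1/n$ and share one efficiency bound.

| Mechanism | Order of minimax mean squared error without labels |
|---|---|
| Permuted blocks of fixed length, or any design with bounded runs | $1/n$ |
| Permuted blocks of length $\ell\le n$, with distinct stratum shares or two target values | $\ell/n$ |
| Urn design, two target values | $1/\log n$ |
| Urn design, three or more target values | $1$ |
| Independent assignment, or one block per stratum | $1$ |

The positive results hold because earlier assignments are instruments. They are independent of the current unit's stratum and potential outcomes, and under a balancing mechanism they shift its treatment. The lower bounds show that no other feature of the data yields a better rate.

The efficiency theory for experiments has been extended to much larger classes of designs by Armstrong (2022), Bai, Liu, Shaikh and Tabord-Meehan (2023) and Li and Simchi-Levi (2026). In that work the analyst observes the variables that drive assignment. Shao, Yu and Zhong (2010) and Bugni, Canay and Shaikh (2018) study analyses that ignore the strata under a common target, where the omission affects standard errors but not consistency. Bugni, Canay and Shaikh (2019) allow unequal targets and use the labels. Liu and Hu (2022) consider unobserved covariates that the design does not use. Ferman and Finamor (2026) study ambiguous record linkage, where dependence between assignments is a source of bias.

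The closest idea we know is the reverse propensity score of Berger and Exner (1999) and Berger (2005). They use assignment probabilities computed from earlier assignments in a known block to detect and correct the selection bias described by Blackwell and Hodges (1957). Here block membership is unknown. It is also known that serial dependence can identify mixtures, as in hidden Markov models (Allman, Matias and Rhodes, 2009; Gassiat, Cleynen and Robin, 2016). Those results require generic or linearly independent component distributions, which we do not assume. To our knowledge, none of the rates in the table has been established before, apart from the elementary case of independent assignment.

Section 2 describes the model. Section 3 gives lower bounds, and Section 4 gives estimators that attain them. Section 5 concludes. Proofs are in the appendix.

## 2 Preliminaries

Throughout, $n\ge2$. The positive constants $c,C$ depend only on the parameters $q,\pi,\rho$ introduced below, unless stated otherwise. We write KL for relative entropy, TV for total variation distance and $\|\cdot\|_p$ for the $L_p$ norm, and we set $0/0=0$.

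### 2.1 Population framework

A unit has potential outcomes $Y(0),Y(1)$ and a stratum $S\in\{1,\dots,\mathcal S\}$. The stratum shares $q_s>0$ are fixed and known.

**Assumption 2.1.** The vectors $W_i=(Y_i(0),Y_i(1),S_i)$, $i\ge1$, are i.i.d. with law $Q\in\mathbf Q$. The class $\mathbf Q$ contains all laws with $Q(S=s)=q_s$ and $\mathbb E[Y(a)^2\mid S=s]\le1$ for all $a,s$.

Let $\pi_s\in(0,1)$ be the target in stratum $s$. Define
$$\tau_s=\mathbb E[Y(1)-Y(0)\mid S=s],\qquad \bar\pi=\sum_sq_s\pi_s,\qquad w_s=q_s\pi_s(1-\pi_s).$$
The ATE is $\beta=\sum_sq_s\tau_s$. We also consider $\beta_{\rm FE}=\sum_sw_s\tau_s/\sum_sw_s$, the limit of the regression with stratum fixed effects (Angrist, 1998; Bugni, Canay and Shaikh, 2019).

### 2.2 Sampling framework

Bold letters denote the vectors for units $1,\dots,n$.

**Assumption 2.2.** The assignments $\mathbf A$ are independent of $\mathbf W$ given $\mathbf S$, with known conditional law $\alpha_n(\cdot\mid\mathbf S)$. The targets are not all equal. The analyst observes only the ordered sequence $(Y_i,A_i)_{i\le n}$, where $Y_i=Y_i(A_i)$.

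Both assumptions are maintained from now on. We study
$$R_n=\inf_{\hat\beta}\sup_{Q\in\mathbf Q}\mathbb E(\hat\beta-\beta)^2,$$
and the analogous risk $R_n^{\rm FE}$ for $\beta_{\rm FE}$. The first two mechanisms are the examples in Rafi (2023).

**Example 2.1 (Simple stratified random assignment, SSRA).** Given $\mathbf S$, the $A_i$ are independent Bernoulli$(\pi_{S_i})$ variables.

**Example 2.2 (One block per stratum).** Let $N_i(s)=\#\{j\le i:S_j=s\}$. In each stratum, independently, a uniformly chosen set of $\lfloor\pi_sN_n(s)\rfloor$ units is treated.

The remaining mechanisms use *lists*. Each stratum has a random binary sequence $(B_{s,k})_{k\ge1}$, and its $k$th arrival receives $B_{s,k}$. The lists are independent of each other and of the $W_i$.

**Example 2.3 (Blocks of length $\ell$).** Each $\ell\pi_s$ is an integer. List $s$ consists of independent blocks, each a uniformly random arrangement of $\ell\pi_s$ ones and $\ell(1-\pi_s)$ zeros.

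**Example 2.4 (Urn design).** Let $d_{s,k}=\sum_{j\le k}(B_{s,j}-\pi_s)$. Given the earlier entries, $B_{s,k+1}=1$ with probability $\pi_s-\rho\, d_{s,k}/k$. Here
$$0<\rho<\min_s\min\{\pi_s/(1-\pi_s),\,(1-\pi_s)/\pi_s\},$$
so these probabilities stay in a compact subset of $(0,1)$. This is a linear version of the designs of Wei (1978) and Wei, Smythe and Smith (1986).

## 3 Lower bounds

Our first bound applies to every mechanism. Define
$$K_n=\mathbb E\,{\rm KL}\big(\alpha_n(\cdot\mid\mathbf S)\,\big\|\,\alpha_n^{\rm SSRA}(\cdot\mid\mathbf S)\big).$$
This is the gain in logarithmic score from predicting the assignments with the true mechanism instead of the targets alone.

**Theorem 3.1.** *For every mechanism,*
$$R_n\ge\frac{{\rm Var}(\pi_S)^2}{8\bar\pi^2(1+K_n)},\qquad R_n^{\rm FE}\ge\frac{c}{1+K_n}.$$
*Under the urn design $K_n\le C\log n$, so both risks are at least $c/\log n$.*

The effective sample size is thus at most of order $1+K_n$. Predictability, usually counted as a defect of a design, is necessary for recovery from the loss of the labels. For block designs we use a separate argument, based on exchangeability, to obtain the exact order.

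**Theorem 3.2.** *Under blocks of length $\ell\le n$, both $R_n$ and $R_n^{\rm FE}$ are at least $c\ell/n$. Under SSRA or one block per stratum, both are at least $c$, and neither parameter has an estimator that is consistent at every $Q\in\mathbf Q$.*

Under the urn design the information grows without bound, but it may be information about the wrong functional.

**Theorem 3.3.** *Under the urn design, suppose the targets take at least three distinct values. Then $R_n\ge c$, and no estimator of $\beta$ is consistent at every $Q\in\mathbf Q$.*

To see where the number three comes from, consider the stratum means of $Y(1)$. First moments of the data reveal their sum with weights $q_s\pi_s$. Serial covariances reveal their sum with weights $q_s\pi_s(1-\pi_s)$. A linear combination of $\pi$ and $\pi(1-\pi)$ can equal one at two values of $\pi$, but not at three. The main work is to show that no other statistic closes the gap. We do this by coupling two experiments whose hidden imbalances are approximate reflections of each other.

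## 4 Rate-optimal estimation of the ATE

### 4.1 Forced assignments

**Definition 4.1.** A list mechanism has *bounded runs* if there are positive integers $r_{s,a},k_0$ and a number $p_0>0$ such that the following hold for all $s$ and $a$.

(a) List $s$ never contains more than $r_{s,a}$ consecutive entries equal to $a$.

(b) Given any initial segment of list $s$, its next $k_0$ entries contain $r_{s,a}$ consecutive entries equal to $a$ with probability at least $p_0$.

Blocks of length $\ell$ qualify, with $r_{s,1}=2\ell\pi_s$, $r_{s,0}=2\ell(1-\pi_s)$ and $k_0=3\ell$.

Let $r_a=\sum_sr_{s,a}$. Call a unit *forced to $a$* if the preceding $r_{1-a}$ units all received $1-a$. The analyst can see this event. Such a run exhausts the longest possible run of every list, so the unit receives $a$ whatever its stratum. This is a form of identification at infinity (Heckman, 1990) in which the extreme instrument value occurs with positive frequency.

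Let $\hat\mu_a$ be the mean outcome of the units forced to $a$, truncated to $[-1,1]$.

**Theorem 4.1.** *Under bounded runs,*
$$c/n\le R_n\le\sup_{Q\in\mathbf Q}\mathbb E(\hat\mu_1-\hat\mu_0-\beta)^2\le C/n,$$
*where $C$ may also depend on $k_0$ and $p_0$.*

The result holds for any number of strata and any targets, and the estimator does not use $q$.

**Example 4.1.** Take two equally likely strata with targets $1/3$ and $2/3$, and let $Y(0)=Y(1)=\mathbb I\{S=2\}$. Then $\beta=0$. Under SSRA the data have exactly the same law as for a population with outcomes independent of $S$ and $\beta=1/3$. Under blocks of length three, a unit that follows six controls is treated in either stratum, so its outcome is an unconfounded draw of $Y(1)$.

Forced units are rare, especially when blocks are long. The next estimators use all units.

### 4.2 Earlier assignments as instruments

Let $f(y,a)$ be one of the functions $y$, $a$, $ay$, $(1-a)y$. Put $U_i=f(Y_i,A_i)$ and
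$$v_f(s)=\mathbb E[f(Y(1),1)-f(Y(0),0)\mid S=s],\qquad \Lambda[f]=\sum_sw_sv_f(s),$$
$$m_f=\mathbb E[\pi_Sf(Y(1),1)+(1-\pi_S)f(Y(0),0)].$$
Write $\bar A_i$ and $\bar U_i$ for averages over the first $i$ units, and define
$$T_H[f]=-\frac2n\sum_{\substack{1\le j<i\le n\\ i-j\le H}}(A_j-\bar A_n)(U_i-\bar U_n),$$
$$T_{\rm urn}[f]=-\frac{1+2\rho}{\rho\log n}\sum_{i=1}^{n-1}(\bar A_i-\bar A_n)(U_{i+1}-\bar U_n).$$
For blocks, let $\kappa(q_s,H)$ be the probability that two distinct, uniformly chosen members of a block of stratum $s$ enroll at most $H$ places apart. We write $X=O_*(r)$ if $\mathbb E\min(X^2,1)\le Cr$ for all $Q\in\mathbf Q$. Either $\mathbb EX^2\le Cr$ or $\mathbb E|X|\le Cr$ implies this.

**Lemma 4.1.**

*(a) Under blocks with $\ell\le H\le n$,*
$$T_H[f]=\sum_s\kappa(q_s,H)\,w_sv_f(s)+O_*(H/n).$$

*(b) Under the urn design, $T_{\rm urn}[f]=\Lambda[f]+O_*(1/\log n)$.*

*In both cases $\bar U_n=m_f+O_*(1/n)$.*

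Let $\hat\beta_{\rm IV}$ be $T[y]/T[a]$ truncated to $[-2,2]$, with $T=T_H$ or $T_{\rm urn}$, and let it be zero if $T[a]=0$. This is the ordinary instrumental variables estimator, with recent or cumulative assignments as the instrument. It recovers the stratum fixed effects estimand without the strata.

**Theorem 4.2.** *Under the urn design, $\sup_Q\mathbb E(\hat\beta_{\rm IV}-\beta_{\rm FE})^2\le C/\log n$. Under blocks, this risk is at most $CH/n$ whenever $\max(2\ell,4\log n)/\min_sq_s\le H\le n$.*

By Section 3, the first rate is optimal, and so is the second when $H$ has order $\ell$. Under the urn design with three target values, $\beta_{\rm FE}$ can therefore be estimated consistently although $\beta$ cannot.

Now suppose the targets take just two values $p,p'$. Then $pp'=(p+p'-1)\pi_s+\pi_s(1-\pi_s)$ for every $s$. This identity and its analogue for $1-\pi_s$ give
$$\beta=\frac{(p+p'-1)m_{ay}+\Lambda[ay]}{pp'}-\frac{(1-p-p')m_{(1-a)y}-\Lambda[(1-a)y]}{(1-p)(1-p')}.\tag{4.1}$$
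Blocks offer a second route to $\beta$. A block of stratum $s$ fills in about $\ell/q_s$ enrollments, so varying $H$ separates strata with different shares.

**Theorem 4.3.**

*(a) Under the urn design with two target values, $c/\log n\le R_n\le C/\log n$.*

*(b) Under blocks of length $\ell\le n$, suppose the targets take two values or the shares are pairwise distinct. Then $c\ell/n\le R_n\le C\ell/n$.*

**Remark 4.1.** With distinct shares and $\ell$ above a constant, the proof estimates every $\tau_s$ with risk at most $C\ell/n$. Deleting a stratification variable therefore need not conceal the subgroup effects that it defines.

## 5 Conclusion

The irrelevance of the assignment mechanism under CAR depends on observing the strata. Without them, mechanisms with the same efficiency bound permit root-$n$ estimation, only logarithmic rates, or no consistent estimation. Balance at the end of the experiment is not what matters, since one block per stratum achieves it and permits no consistent estimator. The information comes from repeated rebalancing during enrollment.

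Our results concern rates and not exact constants. They rely on i.i.d. arrivals, which excludes time trends and selective enrollment. We have not determined the rate for Efron's biased coin, or for growing blocks when some shares coincide and there are at least three target values.

## Appendix A: Proofs of the theorems

Write $\varepsilon_i=A_i-\pi_{S_i}$ and $D_i(s)=\sum_{j\le i}\mathbb I\{S_j=s\}\varepsilon_j$. Under blocks, given the labels, the $\varepsilon_i$ are centered and independent across blocks. Within a block their covariance matrix has operator norm $\pi_s(1-\pi_s)\ell/(\ell-1)\le1$. Hence, for weights $h_i$ that depend only on the labels,
$$\mathbb E\Big[\Big(\sum_ih_i\varepsilon_i\Big)^2\Bigm|\mathbf S\Big]\le\sum_ih_i^2.\tag{A.1}$$

For $b\in[-1,1]^{\mathcal S}$, let $Q_b\in\mathbf Q$ have $Y(0)=0$ and $Y(1)\in\{-1,1\}$ with $\mathbb E[Y(1)\mid S=s]=b_s$. Let $P_b$ be the resulting law of the observed data. The law of $(\mathbf S,\mathbf A)$ does not depend on $b$. Define $b^*_s=\mathbb E[\pi_S^2]/\bar\pi-\pi_s$. Then
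$$\sum_sq_s\pi_sb_s^*=0,\qquad\sum_sq_sb_s^*=\frac{{\rm Var}(\pi_S)}{\bar\pi}>0,\qquad\sum_sw_sb^*_s=\sum_sq_s\pi_s(b_s^*)^2>0.\tag{A.2}$$

We use three standard facts. A random sign with mean $x$ has relative entropy at most $x^2$ from a fair sign. Pinsker's inequality gives ${\rm TV}\le\sqrt{{\rm KL}/2}$. By Le Cam's two-point bound, if a parameter differs by $\Delta$ between two laws, its minimax risk is at least $\Delta^2(1-{\rm TV})/4$.

### A.1 Proof of Theorem 3.1

The argument is a tensorized strong data processing inequality, in the spirit of Ahlswede and Gács (1976). Under SSRA the labels are independent given $\mathbf A$, with laws $p^\circ(\cdot\mid A_i)$, where $p^\circ(s\mid1)=q_s\pi_s/\bar\pi$. For $\theta\in[0,1]$,
$$\begin{aligned}{\rm KL}(P_{\theta b^*}\|P_0)&\le\sum_i\mathbb E\big[A_i\,\mathbb E(Y_i\mid\mathbf A,Y_{<i})^2\big]\\&\le\theta^2\sum_i\mathbb E\big[A_i\,\mathbb E(b^*_{S_i}\mid\mathbf A,S_{<i})^2\big]\\&\le\frac{\theta^2}2\sum_i\mathbb E\,{\rm KL}\big(\Pr(S_i\in\cdot\mid\mathbf A,S_{<i})\,\|\,p^\circ(\cdot\mid A_i)\big)\le\frac{\theta^2K_n}2.\end{aligned}$$
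The first and last steps use the chain rule. The second uses Jensen's inequality and the independence of $Y_{<i}$ and $S_i$ given $(\mathbf A,S_{<i})$. The third uses Pinsker's inequality, since $b^*$ has mean zero under $p^\circ(\cdot\mid1)$ and its range has length at most one.

Take $\theta^2=1/(1+K_n)$. Then ${\rm TV}\le1/2$, and (A.2) gives both risk bounds.

For the urn design, Lemma C.1 gives $\mathbb Ed_{s,k}^2\le Ck$. By the chain rule,
$$K_n\le\sum_s\sum_{k=1}^{n-1}\frac{\rho^2\,\mathbb Ed_{s,k}^2}{k^2\pi_s(1-\pi_s)}\le C\log n.\qquad\square$$

### A.2 Proof of Theorem 3.2

Consider blocks of length $\ell$. Call a unit *closing* if it receives the last entry of a block. There are at most $n/\ell$ closing units. Removing them splits $\{1,\dots,n\}$ into at most $n/\ell+1$ intervals, which we call segments. The segments depend only on the labels.

Let $\mathcal G$ record $\mathbf A$, the positions and labels of the closing units, the labels of all controls, and the number of treated units from each stratum in each segment. Within a segment, all units of one stratum belong to one block. Permuting labels among the treated positions of a segment therefore preserves the closing units and the composition of every block, including incomplete blocks. It thus preserves the probability of $(\mathbf S,\mathbf A)$. So, given $\mathcal G$, the treated labels are arranged uniformly, independently across segments.

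For a segment $I$, let $m_I=\sum_{i\in I}A_i$ and $G_I=(\sum_{i\in I}A_ib^*_{S_i})^2/m_I$. Revealing $\mathcal G$ can only increase relative entropy. For $\theta\le1/4$, Lemma C.2 gives
$${\rm KL}(P_{\theta b^*}\|P_0)\le\theta^2\Big(\frac n\ell+\mathbb E\sum_I(1+G_I)\Big).\tag{A.3}$$

We show that each segment contributes at most $C$ in expectation. Let $L=|I|$ and $\xi_i=\pi_{S_i}b^*_{S_i}$. The $\xi_i$ are i.i.d., centered and bounded by one. Empty segments have $G_I=0$. For $L\ge1$, (A.1) and Chebyshev's inequality show that $m_I<L\min_s\pi_s/2$ has probability at most $C/L$ given the labels. On that event we use $G_I\le L$. On its complement we write $A_ib^*_{S_i}=\xi_i+b^*_{S_i}\varepsilon_i$ and use (A.1). This yields
$$\mathbb E[G_I\mid\mathbf S]\le C+\frac CL\Big(\sum_{i\in I}\xi_i\Big)^2.$$

Suppose $I$ follows the closing time $\sigma\le n$, with $\sigma=0$ for the first segment. Condition on the labels up to $\sigma$. Let $k_s\ge1$ be the number of further arrivals that stratum $s$ needs to close a block, and put
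$$h=\min\{n+1-\sigma,\ \min_sk_s/q_s\}\ge1.$$
Then $L+1$ is a stopping time for the subsequent labels, with mean at most $h$. Wald's second identity gives $\mathbb E(\sum_I\xi_i)^2\le2h+2\le4h$.

- If $L+1>h/2$ and $L\ge1$, then $L>h/4$. This event contributes at most $16$ to $\mathbb E[(\sum_I\xi_i)^2/L]$.
- If $L+1\le h/2$, some stratum has at least $q_sh$ arrivals among $\lfloor h/2\rfloor$ units. By Chebyshev's inequality this has probability at most $C/h$. On this event $(\sum_I\xi_i)^2/L\le h$.

Hence (A.3) is at most $C\theta^2n/\ell$. Taking $\theta^2=c\ell/n$ and using (A.2) proves the first claim.

With one block per stratum, the same conditioning applies with $I=\{1,\dots,n\}$ and no closing units. Now $m_I\ge n\min_s\pi_s-\mathcal S$ and $|\sum_iA_ib^*_{S_i}-\sum_i\xi_i|\le\mathcal S$. Since also $G_I\le n$, we get $\mathbb EG_I\le C$ for all $n$. A fixed small $\theta$ therefore gives ${\rm TV}(P_{\theta b^*},P_0)\le1/2$ for every $n$. Under SSRA, $P_{\theta b^*}=P_0$. In both cases two fixed populations with different parameter values cannot be distinguished consistently. $\square$

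### A.3 Proof of Theorem 3.3

**Step 1: a reflection.** With three target values, the vectors $(q_s)_s$, $(q_s\pi_s)_s$ and $w=(w_s)_s$ are linearly independent. Choose $b\in[-1/2,1/2]^{\mathcal S}$ orthogonal to the last two but not to the first. Then $Q_b$ and $Q_{-b}$ have different ATEs. Put
$$\Omega={\rm diag}(w),\qquad\Gamma=I-2\Omega bb'/(b'\Omega b).$$
Since $w'b=0$,
$$\mathbf 1'\Gamma=\mathbf 1',\quad b'\Gamma=-b',\quad\Gamma w=w,\quad\Gamma\Omega b=-\Omega b,\quad\Gamma\Omega\Gamma'=\Omega.\tag{A.4}$$

For small $z\in\mathbb R^{\mathcal S}$, let $\lambda_z^\pm$ be the law of $(S,A,Y)$ for a unit from $Q_{\pm b}$ that is treated with probability $\pi_S+z_S/q_S$. Fix $\delta>0$ such that, for $\|z\|\le\delta$, these probabilities lie in $[\pi_s/2,(1+\pi_s)/2]$ under both $\lambda_z^+$ and $\lambda^-_{\Gamma z}$. By (A.4), both laws have
$$\Pr(Y=y)=(\bar\pi+\mathbf 1'z+y\,b'z)/2,\qquad y=\pm1.$$
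So $Y$ has the same law under both, and its three values have probabilities bounded away from zero. Note that $A=|Y|$.

Let $X$ and $X^-$ denote the vector $(A-\pi_S)\mathbf e_S$ under $\lambda_z^+$ and $\lambda^-_{\Gamma z}$ respectively, where $\mathbf e_s$ is the $s$th unit vector. Then $\mathbb E\Gamma X=\Gamma z=\mathbb EX^-$. At $z=0$,
$$\mathbb EXX'=\Omega,\qquad\mathbb E[X\,\mathbb I\{Y=0\}]=-w,\qquad\mathbb E[X\,\mathbb I\{Y=y\}]=(w+y\Omega b)/2\quad(y=\pm1).$$
The same formulas hold for $X^-$ with $-b$ in place of $b$. By (A.4), at $z=0$ the vectors $\Gamma X$ and $X^-$ have equal second moments and equal conditional means given $Y$. These quantities are Lipschitz in $z$ on $\|z\|\le\delta$, so in general they differ by $O(\|z\|)$.

**Step 2: coupling a batch.** We claim that $m$ i.i.d. draws from $\lambda_z^+$ and $m$ i.i.d. draws from $\lambda^-_{\Gamma z}$ can be coupled so that their outcomes coincide and
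$$\mathbb E\Big\|\sum_{i\le m}(X_i^--\Gamma X_i)\Big\|^2\le C(\sqrt m+m\|z\|).\tag{A.5}$$

Draw the common outcomes first, and condition on them. The conditional means of the two sums differ by a sum of $m$ i.i.d. centered terms of size $O(\|z\|)$. This difference has second moment at most $Cm\|z\|^2$.

Let $m_y$ count the outcomes equal to $y$. Let $V_y$ and $V_y^-$ be the covariance matrices of $\Gamma X$ and $X^-$ given $Y=y$. Apply Lemma C.3(a) to each of the three groups. The two conditionally centered sums are within $W_2$ distance $C(1+\log m)$ of $\mathcal N(0,\sum_ym_yV_y)$ and $\mathcal N(0,\sum_ym_yV_y^-)$ respectively.

Step 1 gives $\sum_y\Pr(Y=y)(V_y-V_y^-)=O(\|z\|)$. Also $\mathbb E|m_y-m\Pr(Y=y)|\le\sqrt m$. By Lemma C.3(b), the expected squared distance between the two normal laws is at most $C(\sqrt m+m\|z\|)$. Couple the two sums optimally given the outcomes. Then draw each label vector from its conditional law given the outcomes and its own sum. This proves (A.5).

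**Step 3: two approximate urns.** We build two sequences in batches. Batch $t\ge0$ contains the $2t+1$ units with $t^2<i\le(t+1)^2$. Let $D_i$ and $D_i^-$ be the imbalance vectors of the two sequences. Set $z_t=-\rho D_{t^2}/t^2$ if $t\ge2$ and this vector has norm at most $\delta$, and set $z_t=0$ otherwise. Given the earlier batches, generate batch $t$ by Step 2 with $z=z_t$. The two sequences have identical observed data. Let $\tilde P$ be the law of the first $n$ observations.

We have $D_{(t+1)^2}=a_tD_{t^2}+\zeta_{t+1}$, where $\zeta_{t+1}$ is the conditionally centered batch sum. The factor $a_t$ is $1$ or $1-\rho(2t+1)/t^2$. It lies in $[-1,1]$ and is known before the batch. Lemma C.1 gives $\mathbb E\|D_{t^2}\|^4\le Ct^4$. Therefore, for $t\ge2$,
$$\mathbb E\|z_t\|^2\le Ct^{-2},\qquad\mathbb E\|z_t+\rho D_{t^2}/t^2\|^2\le\delta^{-2}\,\mathbb E\|\rho D_{t^2}/t^2\|^4\le Ct^{-4}.$$
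The process $D^-_{t^2}-\Gamma D_{t^2}$ is a martingale. Summing (A.5) over batches gives
$$\mathbb E\|D^-_{t^2}-\Gamma D_{t^2}\|^2\le Ct^{3/2}.$$
For $t^2\le i<(t+1)^2$, both $D_i-D_{t^2}$ and $D_i^--D^-_{t^2}$ have second moment at most $Ct$. Together these bounds give
$$\mathbb E\|z_t+\rho D_i/t^2\|^2+\mathbb E\|\Gamma z_t+\rho D_i^-/t^2\|^2\le Ct^{-5/2}.\tag{A.6}$$

In each sequence the labels are i.i.d. By Hoeffding's inequality, $|N_i(s)-q_st^2|\le t^{6/5}$ outside an event of probability at most $C\exp(-ct^{2/5})$. In each sequence we also have $|D_i(s)|\le N_i(s)$ and $\mathbb ED_i(s)^2\le Ct^2$. Hence, in each sequence,
$$\mathbb E\Big(\frac{q_sD_i(s)}{N_i(s)}-\frac{D_i(s)}{t^2}\Big)^2\le Ct^{-18/5}.\tag{A.7}$$

**Step 4: comparison with the true urn.** Consider either sequence. By (A.6) and (A.7), the treatment probability used for a unit in batch $t\ge2$ is within $Ct^{-5/2}$, in mean square, of the one that the urn prescribes for that sequence's history. Urn probabilities stay away from $0$ and $1$, so the expected relative entropy of that assignment is also at most $Ct^{-5/2}$. Labels, and outcomes given labels and assignments, have their correct laws.

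Apply the chain rule to each sequence. By convexity, also conditioning on the other sequence's earlier batches can only increase each term. Discarding the labels then gives, for every $n$,
$${\rm KL}(\tilde P\|P_{\pm b})\le C+C\sum_{t\ge2}(2t+1)t^{-5/2}=:C_0<\infty.$$

By data processing, any event with $\tilde P$-probability at least $1/2$ has probability at least $e^{-2C_0}/4$ under both $P_b$ and $P_{-b}$. Every event or its complement qualifies. Thus ${\rm TV}(P_b,P_{-b})\le1-e^{-2C_0}/4$ for all $n$, and both claims follow. $\square$

### A.4 Proof of Theorem 4.1

Consider $r_{1-a}$ consecutive units assigned $1-a$. Those from stratum $s$ use consecutive entries of its list, so they number at most $r_{s,1-a}$. These bounds sum to $r_{1-a}$, so all are attained. The next entry of every list is therefore $a$.

Let $J_i$ indicate that unit $i$ is forced to $a$. It is determined by $(W_j,A_j)_{j<i}$, and $W_i$ is independent of that history. With $\mu_a=\mathbb EY(a)$, the sum
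$$\sum_iJ_i(Y_i-\mu_a)=\sum_iJ_i(Y_i(a)-\mu_a)$$
is thus a martingale with second moment at most $n$.

Divide the sample into windows of $k_0\mathcal S+1$ units. Given the history before a window, with probability at least $p_0^{\mathcal S}$ every list has a maximal run of $1-a$ among its next $k_0$ entries. In that case some arrival pattern of length at most $k_0\mathcal S$ first uses all entries that precede these runs and then uses the runs. The window therefore contains a unit forced to $a$ with conditional probability at least $p_0^{\mathcal S}(\min_sq_s)^{k_0\mathcal S}$.

It follows that $\sum_iJ_i$ stochastically dominates a binomial variable, and $\Pr(\sum_iJ_i<cn)\le C/n$, with constants depending also on $k_0,p_0$. Hence $\mathbb E(\hat\mu_a-\mu_a)^2\le n/(cn)^2+4C/n$.

For the lower bound, ${\rm KL}(P_{\theta\mathbf 1}\|P_0)\le n\theta^2$, and the two ATEs differ by $\theta$. Take $\theta^2=1/(2n)$. $\square$

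### A.5 Proof of Theorem 4.2

We have $\beta_{\rm FE}=\Lambda[y]/\Lambda[a]\in[-2,2]$ and $\Lambda[a]=\sum_sw_s>0$. Therefore
$$|\hat\beta_{\rm IV}-\beta_{\rm FE}|\le C\min\{1,\,|T[y]-\Lambda[y]|+|T[a]-\Lambda[a]|\}.$$
Lemma 4.1(b) settles the urn design. For blocks, the condition on $H$ and Chernoff's bound give
$$1-\kappa(q_s,H)\le\Pr({\rm Bin}(H,q_s)<\ell-1)\le e^{-q_sH/8}\le n^{-1/2}.$$
Lemma 4.1(a) then gives $T_H[f]=\Lambda[f]+O_*(H/n)$. $\square$

### A.6 Proof of Theorem 4.3

The lower bounds are Theorems 3.1 and 3.2. An estimator of $\beta$ with error $O_*(r)$ has risk at most $Cr$ after truncation to $[-2,2]$. Part (a) therefore follows from (4.1) and Lemma 4.1(b).

For (b), let $u_1>\dots>u_g$ be the distinct shares and $H_t=\lceil\ell/u_t\rceil$. If $H_g>n$, then $\ell/n\ge c$ and the zero estimator suffices. Otherwise put $\Lambda_k[f]=\sum_{s:q_s=u_k}w_sv_f(s)$. Lemma 4.1(a) gives
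$$T_{H_t}[f]=\sum_{k=1}^g\kappa(u_k,H_t)\Lambda_k[f]+O_*(\ell/n),\qquad t=1,\dots,g.\tag{A.8}$$

Two members of a block whose ranks differ by $j$ are separated by a sum of $j$ independent geometric variables with mean $1/u_k$. As $\ell\to\infty$, the separation of a random pair, divided by $\ell$, thus converges in law to $|Z-Z'|/u_k$, with $Z,Z'$ independent and uniform on $[0,1]$. Hence
$$\kappa(u_k,H_t)\to1-(1-u_k/u_t)_+^2.$$

The limit matrix is invertible. If it annihilates $x$, row $g$ gives $\sum_kx_k=0$. Row $t<g$ then gives $\sum_{k>t}(1-u_k/u_t)^2x_k=0$. Taking $t=g-1,\dots,1$ shows that $x_g=\dots=x_2=0$, and so $x=0$.

Consequently there is $\ell_0$, depending only on $q$, such that the matrix in (A.8) has a uniformly bounded inverse for $\ell\ge\ell_0$. Solving (A.8) estimates each $\Lambda_k[f]$ with error $O_*(\ell/n)$. With distinct shares, $f=y$ yields every $w_s\tau_s$, and hence $\beta$. With two target values, sum over $k$ and use (4.1). Theorem 4.1 covers the finitely many $\ell<\ell_0$. $\square$

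## Appendix B: Proof of Lemma 4.1

Write $v=v_f$ and $m=m_f$. Then
$$A_i-\bar\pi=\gamma_i+\varepsilon_i,\qquad U_i-m=\eta_i+v(S_i)\varepsilon_i+e_i.\tag{B.1}$$
Here $\gamma_i=\pi_{S_i}-\bar\pi$ and $\eta_i$ are bounded, centered functions of $S_i$. The residuals $e_i=U_i-\mathbb E[U_i\mid\mathbf S,\mathbf A]$ are independent given $(\mathbf S,\mathbf A)$, with conditional mean zero and conditional variance at most one.

**Part (a).** By (A.1) and (B.1), for deterministic weights $h$,
$$\Big\|\sum_ih_i(U_i-m)\Big\|_2+\Big\|\sum_ih_i(A_i-\bar\pi)\Big\|_2\le C\|h\|.\tag{B.2}$$
This proves the claim about $\bar U_n$.

Let $\sum'$ denote the sum over the pairs in $T_H$. Replacing $(\bar A_n,\bar U_n)$ by $(\bar\pi,m)$ changes that sum by three terms. Each has $L_1$ norm at most $CH$, by (B.2) and the Cauchy–Schwarz inequality. The effect on $T_H$ is thus $O_*(H/n)$.

Expand $\sum'(A_j-\bar\pi)(U_i-m)$ using (B.1). Each of the following terms has second moment at most $CnH$:

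- $\sum'(A_j-\bar\pi)e_i$, by conditioning on $(\mathbf S,\mathbf A)$ and using (B.2);
- $\sum'\gamma_j\eta_i$, because its summands are orthogonal;
- $\sum'\gamma_jv(S_i)\varepsilon_i$ and $\sum'\varepsilon_j\eta_i$, by (A.1).

There remains $\sum'v(S_i)\varepsilon_j\varepsilon_i$. Take first the pairs from different blocks, and condition on the labels. Each unordered pair of blocks contributes a bilinear form in two independent centered vectors. These forms are orthogonal. Both covariance matrices have norm at most one, so the second moment of each form is at most the sum of its squared coefficients. The total is at most $CnH$.

Now consider one block, and index its centered entries by $1,\dots,\ell$. They are exchangeable and sum to zero. Multiplying their sum by $\varepsilon_1^2\varepsilon_2$, or by $\varepsilon_1\varepsilon_2\varepsilon_3$, and taking expectations gives
$$|\mathbb E\varepsilon_1^2\varepsilon_2\varepsilon_3|\le C/\ell,\qquad|\mathbb E\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4|\le C/\ell^2,$$
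whenever the block has that many entries. Hence the sum of $\varepsilon_j\varepsilon_i$ over any fixed set of pairs in a block has second moment at most $C\ell^2$.

Fix $s$ and continue enrollment beyond $n$. Let $\Xi_k$ be the sum of $\varepsilon_j\varepsilon_i$ over pairs in the $k$th block of stratum $s$ with $0<i-j\le H$. It depends only on that block's entries and interarrival times, so the $\Xi_k$ are i.i.d. We have $\mathbb E\Xi_k^2\le C\ell^2$ and
$$\mathbb E\Xi_k=-\frac{\pi_s(1-\pi_s)}{\ell-1}\binom\ell2\kappa(q_s,H)=-\frac\ell2\,\pi_s(1-\pi_s)\kappa(q_s,H).$$

The index $J=\lfloor N_n(s)/\ell\rfloor+1$ of the first block to finish after time $n$ is a stopping time for the sequence of blocks. It satisfies $J\le2n/\ell$ and $\mathbb E(J\ell-nq_s)^2\le Cn\ell$. By Wald's second identity, $\sum_{k\le J}(\Xi_k-\mathbb E\Xi_k)$ has second moment at most $Cn\ell$. The part of $\Xi_J$ involving units after $n$ has second moment at most $C\ell^2$, by conditioning on the labels.

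The same-block pairs of stratum $s$ therefore contribute $-\frac n2\kappa(q_s,H)w_sv(s)$, up to an error with second moment at most $Cn\ell$. Sum over $s$ and multiply by $-2/n$.

**Part (b).** Let $\mathcal F_i$ be generated by $(W_j,A_j)_{j\le i}$. Put $M_i^0=\sum_{j\le i}\gamma_j$, and $M_i^s=D_i(s)$ for $s\ge1$. Then
$$\bar A_i-\bar\pi=\frac1i\sum_{t=0}^{\mathcal S}M_i^t.$$
By Lemma C.1 and the independence of lists and labels, $\|M_i^t\|_8\le C\sqrt i$. Together with (B.1), this proves the claim about $\bar U_n$.

The same lemma gives $\|D_i(s)/N_i(s)\|_8\le C/\sqrt i$, because the ratio is bounded by one and $N_i(s)<q_si/2$ has exponentially small probability. Since $\|N_i(s)-q_si\|_8\le C\sqrt i$, Hölder's inequality yields
$$\|q_sD_i(s)/N_i(s)-D_i(s)/i\|_4\le C/i.$$

Let $\Delta_i^t=M_{i+1}^t-M_i^t$. Put $\rho_0=0$, and $\rho_t=\rho$ for $t\ge1$. For $t\ge0$ and $s\ge1$, the urn rule gives
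$$\mathbb E[\Delta_i^t\mid\mathcal F_i]=-\rho_tM_i^t/i+O_{L_4}(i^{-1}),\qquad\mathbb E[\Delta_i^t\Delta_i^s\mid\mathcal F_i]=w_s\mathbb I\{t=s\}+O_{L_2}(i^{-1/2}).$$
For $V_i^{ts}=M_i^tM_i^s/i$ we have $\|V_i^{ts}\|_2\le C$ and
$$V^{ts}_{i+1}-V^{ts}_i=\frac{M_i^t\Delta_i^s+M_i^s\Delta_i^t+\Delta_i^t\Delta_i^s-V_i^{ts}}{i+1}.$$
This increment has second moment at most $C/i$. Its conditional mean is
$$\frac{w_s\mathbb I\{t=s\}-(1+\rho+\rho_t)V_i^{ts}}{i}+O_{L_2}(i^{-3/2}).$$
Sum over $i<n$. The increments telescope, and their martingale part has second moment at most $C\log n$. Hence
$$\sum_{i<n}\frac{V_i^{ts}}i=\mathbb I\{t=s\}\frac{w_s\log n}{1+2\rho}+O_{L_2}(\sqrt{\log n}).\tag{B.3}$$

Now consider $\sum_{i<n}(\bar A_i-\bar\pi)(U_{i+1}-m)$. Its martingale part has second moment at most $C\sum_{i<n}1/i$. Also $\mathbb E[U_{i+1}-m\mid\mathcal F_i]=\sum_sv(s)\,\mathbb E[\Delta_i^s\mid\mathcal F_i]$. By (B.3), its predictable part is
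$$-\rho\sum_sv(s)\sum_{t=0}^{\mathcal S}\sum_{i<n}\frac{V_i^{ts}}i+O_{L_2}(1)=-\frac{\rho\log n}{1+2\rho}\Lambda[f]+O_{L_2}(\sqrt{\log n}).$$

Finally, replacing $(\bar\pi,m)$ by $(\bar A_n,\bar U_n)$ subtracts
$$(\bar A_n-\bar\pi)\sum_{i<n}(U_{i+1}-\bar U_n)+(\bar U_n-m)\sum_{i<n}(\bar A_i-\bar\pi).$$
This has $L_1$ norm at most $C$ by the Cauchy–Schwarz inequality. Multiplying by $-(1+2\rho)/(\rho\log n)$ completes the proof. $\square$

## Appendix C: Auxiliary results

**Lemma C.1.** *Let $x_0=0$ and $x_{t+1}=a_tx_t+\zeta_{t+1}$, where $a_t\in[-1,1]$ is known at time $t$. Given the past, let $\zeta_{t+1}$ be the centered sum of $m_t$ independent variables in $[-1,1]$, with $m_t$ deterministic. Then $\|x_t\|_p\le C_p(\sum_{j<t}m_j)^{1/2}$ for every $p\ge1$. In particular, $\|d_{s,k}\|_p\le C_p\sqrt k$ under the urn design.*

*Proof.* By Hoeffding's lemma and $|a_t|\le1$,
$$\mathbb E\cosh(\lambda x_{t+1})\le e^{\lambda^2m_t/2}\,\mathbb E\cosh(\lambda x_t).$$
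Iterate and take $\lambda=(\sum_{j<t}m_j)^{-1/2}$. For the urn, $m_k=1$, and $a_k=1-\rho/k$ for $k\ge1$. $\square$

The next lemma is a binary version of a bound of Han and Niles-Weed (2024). The proof follows their expansion in elementary symmetric polynomials.

**Lemma C.2.** *Let $x_1,\dots,x_m\in[-\theta,\theta]$ have average $\bar x$, where $0<\theta\le1/4$. Let $P$ be the law of independent signs with these means, listed in uniformly random order. Its relative entropy from $m$ independent fair signs is at most $m\bar x^2+\theta^2$.*

*Proof.* Let $\bar P$ be the law of i.i.d. signs with mean $\bar x$. The log density of $\bar P$ is affine in the signs, so it has the same mean under $P$ and $\bar P$. The relative entropy in question is therefore at most ${\rm KL}(P\|\bar P)+m\bar x^2$.

Put $g_j=(x_j-\bar x)/\sqrt{1-\bar x^2}$ and $\psi(y)=y\sqrt{1-\bar x^2}/(1+\bar xy)$. Then $\sum_jg_j=0$ and $\sum_jg_j^2\le m\theta^2$. Under $\bar P$ the variables $\psi(y_j)$ are independent, with mean zero and variance one. The density $dP/d\bar P$ is the average of $\prod_j(1+g_{\sigma(j)}\psi(y_j))$ over permutations $\sigma$. Hence
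$$\chi^2(P\|\bar P)=\sum_{k=2}^m c_k^2\Big/\binom mk,$$
where $c_k$ is the coefficient of $z^k$ in $\prod_j(1+g_jz)$.

For complex $z$ with $|z|=r$, the arithmetic–geometric mean inequality gives
$$\prod_j|1+g_jz|^2\le(1+r^2\theta^2)^m\le e^{mr^2\theta^2}.$$
Cauchy's estimate with $r^2=k/(m\theta^2)$ yields $c_k^2\le(e\theta^2m/k)^k\le(e\theta^2)^k\binom mk$. Thus
$${\rm KL}(P\|\bar P)\le\chi^2(P\|\bar P)\le\sum_{k\ge2}(e\theta^2)^k\le\theta^2.\qquad\square$$

**Lemma C.3.** *Let $W_2$ be the quadratic Wasserstein distance.*

*(a) The sum of $k$ i.i.d. centered vectors in $\mathbb R^d$, each with norm at most $B$ and covariance $V$, is within $W_2$ distance $5\sqrt d\,B(1+\log k)$ of $\mathcal N(0,kV)$.*

*(b) For positive semidefinite $V_1,V_2$, we have $W_2^2(\mathcal N(0,V_1),\mathcal N(0,V_2))\le\|V_1-V_2\|_{\rm tr}$, where $\|\cdot\|_{\rm tr}$ is the trace norm.*

*Proof.* Part (a) is Theorem 1.1 of Zhai (2018). For (b), apply $V_1^{1/2}$ and $V_2^{1/2}$ to a common standard normal vector. The mean squared distance is $\|V_1^{1/2}-V_2^{1/2}\|_F^2$, which is at most $\|V_1-V_2\|_{\rm tr}$ by the inequality of Powers and Størmer (1970). $\square$
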